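# Coupled systems of nonconvex equilibrium problems under sequential semicontinuity

Claude

*Autonomous unpublished manuscript*

**Keywords:** Equilibrium problem; System of equilibrium problems; Coerciveness; Sequential semicontinuity; Sequential cardinal

**Abstract.** We prove an existence theorem for systems of equilibrium problems on weakly closed, possibly nonconvex, subsets of reflexive Banach spaces. The bifunctions vanish on the diagonal, are weakly sequentially upper semicontinuous in the first variable, and satisfy a coerciveness condition relative to weakly compact sets. The usual triangle inequality, which makes the problems independent of one another, is replaced by the requirement that a strict improvement cannot be undone at arbitrarily small cost. The index set may be any set whose cardinal is not sequential, for instance any set smaller than every weakly inaccessible cardinal. These restrictions on the spaces and on the index set are optimal: given nonzero Banach spaces, all such systems are solvable if and only if the spaces are reflexive and the index set is not sequential. This corrects and extends the existence theorems of Alleche and Rădulescu.

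## 1. Introduction

Equilibrium problems provide a common language for minimization, variational inequalities and noncooperative games. On nonconvex sets the usual fixed point arguments are unavailable. Bianchi, Kassay and Pini [1] used Ekeland's variational principle to show that convexity can be traded for a triangle inequality, both for one problem and for finite systems in Euclidean spaces.

Let $I$ be a nonempty set, $A=\prod_{i\in I}A_i$, and let $\Phi_i:A\times A_i\to\mathbb R$ satisfy $\Phi_i(x,x_i)=0$. The associated system asks for a point $x^*\in A$ with

$$\Phi_i(x^*,y_i)\ge 0\qquad\text{for all } i\in I,\ y_i\in A_i. \tag{SEP}$$

Alleche and Rădulescu [2, Theorems 3.2 and 4.3] stated existence theorems for one problem and for countable systems in reflexive Banach spaces. Their assumptions include weakly compact sets of coerciveness, weak sequential semicontinuity in both variables on these sets, a lower bound, and

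$$\Phi_i(z,y_i)\le \Phi_i(z,x_i)+\Phi_i(x,y_i)\qquad\text{for all } x,z\in A,\ y_i\in A_i. \tag{T}$$

Condition (T) excludes any interaction between the problems. Indeed, if $z_i=x_i$, it gives $\Phi_i(z,\cdot)\le\Phi_i(x,\cdot)$, and equality follows by symmetry. Thus $\Phi_i(x,y_i)$ depends only on $x_i$ and $y_i$. Moreover, semicontinuity on the sets of coerciveness alone is not enough: Example 5.3 shows that the two theorems need a correction.

Several authors have relaxed the hypotheses of [1]. Weaker semicontinuity is considered in [3]. Castellani and Giuli [4] replaced the triangle inequality by cyclic antimonotonicity, and Cotrina, Théra and Zúñiga [5] treated systems of quasi-equilibrium problems. As far as we know, the results on infinite nonconvex systems obtained along this line retain a separated minorant,

$$\Phi_i(x,y_i)\ge h_i(y_i)-h_i(x_i). \tag{M}$$

For one problem on a compact space, Khanh and Quan [6] only require closed upper level sets and the absence of cycles of strict improvements. See also [7], and [8] for unbounded sets under asymptotic conditions. Coupled systems occur in the theory of potential games [9]. Kukushkin [10] solved acyclic compact-continuous games with finitely many players, and Babichenko and Tamuz [11] solved games with local potentials and finite strategy sets on infinite graphs.

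Our main result, Theorem 4.2, solves coupled systems on weakly closed subsets of reflexive spaces. Condition (T) is replaced by *irreversibility*, which is weaker than cyclic antimonotonicity even for one problem. No lower bound and no semicontinuity in the second variable are assumed. Coerciveness and weak sequential upper semicontinuity of $\Phi_i(\cdot,y_i)$ are required only on the set where all coordinates other than the $i$-th lie in their sets of coerciveness. Finally, $I$ may be any set which is not *sequential*. This includes the countable sets and the sets of cardinality $\aleph_1$, $\aleph_2$ or $\aleph_\omega$, and it is relatively consistent with ZFC that it includes all sets.

Sequential cardinals come from Mazur's work [12] on the continuity of sequentially continuous functions on products, continued in [13–15]. There is no such automatic passage from sequences to nets for semicontinuity. If $I$ is uncountable, the set $\Sigma$ of countably supported points of $\{0,1\}^I$ is sequentially closed but not closed. The sequentially closed sets $\{x\in\Sigma: x_i=1\}$ have the finite intersection property and no common point. So Tychonoff's theorem does not apply, and we prove a substitute for it in Section 3.

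In the last section we show that the theorem fails as soon as one space is not reflexive, and that it fails for every sequential index set. We also show that irreversibility cannot be replaced by acyclicity in the noncompact case.

## 2. Notations and preliminaries

Throughout, $A_i$ is a nonempty subset of a real Banach space $E_i$, and $K_i\subset A_i$ is nonempty and weakly compact. We put $K=\prod_{i\in I}K_i$, $K^i=\prod_{j\ne i}K_j$, and $K_J=\prod_{j\in J}K_j$ for $J\subset I$. The point obtained from $x$ by replacing $x_i$ by $y_i$ is written $(x^i,y_i)$. All products carry the product $\sigma$ of the weak topologies. "Countable" includes "finite", and $t^+=\max\{t,0\}$.

A set is *sequentially closed* if it contains the limits of its convergent sequences, and *sequentially open* if its complement is sequentially closed. A function $f$ is *sequentially upper semicontinuous* if $\limsup_n f(x(n))\le f(x)$ whenever $x(n)\to x$.

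We use the Eberlein–Šmulian theorem in the following form [16]: a weakly compact subset of a Banach space is weakly sequentially compact, and each point in the weak closure of one of its subsets is the weak limit of a sequence from that subset.

**Lemma 2.1.** *If $J$ is countable, then $K_J$ is compact and sequentially compact, and each point in the closure of a set $D\subset K_J$ is the limit of a sequence in $D$. In particular, sequentially closed subsets of $K_J$ are closed.*

**Proof.** Choose $c_j>0$ with $\sum_{j\in J}c_j\sup_{v\in K_j}\|v\|<\infty$. The map $x\mapsto(c_jx_j)_j$ from $K_J$ into the $\ell^1$-sum of the spaces $E_j$ is injective. It is continuous into the weak topology, being the uniform limit in norm of its finite truncations. Hence it is a homeomorphism of the compact space $K_J$ onto a weakly compact set. □

A *path* consists of a point $p(0)\in A$ and finitely many *steps* $(i_k,v_k)$, $1\le k\le m$, where $m\ge1$ and $v_k\in A_{i_k}$. The point $p(k)$ is obtained from $p(k-1)$ by replacing its $i_k$-th coordinate by $v_k$. The *terms* of the path are

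$$t_k=\Phi_{i_k}(p(k-1),v_k),$$

and its *cost* is $\sum_k t_k^+$. The path is *closed* if $p(m)=p(0)$.

**Definition 2.2.** Suppose that $\Phi_i(x,x_i)=0$ for all $i$ and $x$. The family $(\Phi_i)_{i\in I}$ is

1. *cyclically antimonotone* if $\sum_k t_k\ge0$ for every closed path;
2. *irreversible* if, whenever $\Phi_i(x,y_i)<0$, there is $\delta>0$, depending on $i,x,y_i$, such that every path from $(x^i,y_i)$ to $x$ has cost at least $\delta$;
3. *acyclic* if no closed path has only negative terms.

For one bifunction, the first notion is that of [4], and the third is the cyclic anti-quasimonotonicity of [6]. The use of sums along chains in the second is inspired by Rockafellar's construction of potentials [17] and by Easton's strong chain recurrence [18]. We have

$$\text{(T)}\ \Rightarrow\ \text{(M)}\ \Rightarrow\ \text{cyclically antimonotone}\ \Rightarrow\ \text{irreversible}\ \Rightarrow\ \text{acyclic}. \tag{2.1}$$

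For the first implication take $h_i=\Phi_i(z,\cdot)$ with $z$ fixed. The second follows by telescoping, and the third by taking $\delta=-\Phi_i(x,y_i)$. For the last, deleting the first step of a closed path with negative terms would leave a return path of cost zero.

We identify the power set $\mathcal P(I)$ with $\{0,1\}^I$, so that $S_n\to S$ means pointwise convergence of the indicator functions. A *Maharam submeasure* on $\mathcal P(I)$ is a monotone subadditive function $\mu:\mathcal P(I)\to[0,\infty)$ such that $\mu(S_n)\to0$ whenever $S_n$ decreases to $\emptyset$.

**Definition 2.3.** The set $I$ is *sequential* if there is a Maharam submeasure on $\mathcal P(I)$ which vanishes on singletons and satisfies $\mu(I)>0$.

By a theorem of Balcar, Główczyński and Jech [15], this agrees with the classical definition, namely the existence of a sequentially continuous but discontinuous real function on $\{0,1\}^I$. Mazur [12] proved that the cardinal of such a set is at least as large as some weakly inaccessible cardinal, that is, some uncountable regular limit cardinal.

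## 3. An intersection theorem for sequentially closed sets

For $z\in K$, let $\Sigma(z)$ be the set of points of $K$ which differ from $z$ in countably many coordinates. These classes form a partition of $K$. A set is *saturated* if it is a union of classes, and the *saturation* of a set is the union of the classes it meets. The same terminology applies to $\mathcal P(I)$.

We need two auxiliary lemmas. The first adapts the method of [15]. In particular, Step 2 below is a variant of [15, Lemma 4.11], and Step 3 is the classical chain argument of metrization theory. We give the details because the Fréchet property assumed in that lemma is not available here.

**Lemma 3.1.** *Let $\mathcal U,\mathcal V\subset\mathcal P(I)$ be sequentially open and saturated, with $\emptyset\in\mathcal U$ and $I\in\mathcal V$. If $\mathcal U\cap\mathcal V=\emptyset$, then $I$ is sequential.*

**Proof.** Call $\mathcal W\subset\mathcal P(I)$ *basic* if it contains $\emptyset$ and is sequentially open, saturated and hereditary (closed under taking subsets). Let $\mathcal W^{(m)}$ denote the hereditary family of unions of $m$ members of $\mathcal W$.

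*Step 1. There is a basic $\mathcal W_0$ with $I\notin\mathcal W_0^{(2)}$.*

Let $\mathcal Q$ be the family of sets containing a member of $\mathcal V$. It is saturated and contains $I$. It is sequentially open, since $S_n\to S\supset V$ implies $S_n\cap V\to V$.

There is no infinite sequence of pairwise disjoint members of $\mathcal Q$. Otherwise there would be such a sequence in $\mathcal V$. It would converge to $\emptyset$ and so eventually enter $\mathcal U$. Consequently some $Q\in\mathcal Q$ does not contain two disjoint members of $\mathcal Q$, for otherwise repeated splitting would produce such a sequence.

The family $\mathcal W_0=\{N: Q\setminus N\in\mathcal Q\}$ is basic. If $I=N_1\cup N_2$ with $N_1,N_2\in\mathcal W_0$, then $Q\setminus N_1$ and $Q\setminus N_2$ are disjoint members of $\mathcal Q$, contrary to the choice of $Q$.

*Step 2. For every basic $\mathcal W$ there is a basic $\mathcal G$ with $\mathcal G^{(6)}\subset\mathcal W^{(2)}$.*

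Suppose not, and put $\mathcal G_1=\mathcal W$. Given a basic $\mathcal G_n$, choose $S_n^1,\dots,S_n^6\in\mathcal G_n$ whose union $S_n$ is not in $\mathcal W^{(2)}$. Then

$$\mathcal G_{n+1}=\{N: N\cup S_n^k\in\mathcal G_n\text{ for }k=1,\dots,6\}$$

is again basic. By backward induction, for every $m$ and all $k_1,\dots,k_m\in\{1,\dots,6\}$,

$$S_1^{k_1}\cup\dots\cup S_m^{k_m}\in\mathcal W. \tag{3.1}$$

Put $L^k=\limsup_n S_n^k$ and $L=\bigcup_kL^k=\limsup_nS_n$. Starting with $R_0=\emptyset$, choose successively $0=m_0<m_1<\dots<m_6$ such that

$$R_k:=R_{k-1}\cup\Big(L^k\setminus\bigcup_{m_{k-1}<n\le m_k}S_n^k\Big)\in\mathcal W .$$

This is possible because the displayed set converges to $R_{k-1}\in\mathcal W$ as $m_k\to\infty$. By (3.1), the set

$$T=\bigcup_{k=1}^6\ \bigcup_{m_{k-1}<n\le m_k}S_n^k$$

belongs to $\mathcal W$, and $L\subset T\cup R_6$. Since $S_n\setminus L\to\emptyset$, we have $R_6\cup(S_n\setminus L)\in\mathcal W$ for large $n$. The inclusion $S_n\subset T\cup R_6\cup(S_n\setminus L)$ now gives $S_n\in\mathcal W^{(2)}$, a contradiction.

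*Step 3. Construction of the submeasure.*

Starting from $\mathcal W_0$, choose basic families with $\mathcal W_{n+1}^{(6)}\subset\mathcal W_n^{(2)}$, and put $\mathcal T_n=\mathcal W_n^{(2)}$. Then $\mathcal T_{n+1}\subset\mathcal T_{n+1}^{(3)}\subset\mathcal T_n$ and $I\notin\mathcal T_0$. With $\inf\emptyset=+\infty$, define

$$\mu(S)=\min\Big\{1,\ \inf\Big\{\sum_{r=1}^m2^{-n_r}: S\subset T_1\cup\dots\cup T_m,\ T_r\in\mathcal T_{n_r}\Big\}\Big\}.$$

This function is monotone and subadditive. Each $\mathcal W_n$ contains all singletons, as well as a tail of every sequence converging to $\emptyset$. Thus $\mu$ is a Maharam submeasure vanishing on singletons.

We show by induction on $m$, for all $n\ge0$ at once, that $s:=\sum_{r\le m}2^{-n_r}<2^{-n}$ implies $\bigcup_rT_r\in\mathcal T_n$. This is clear for $m=0$. For $m\ge1$, choose $p$ such that the sums over $r<p$ and over $r>p$ are both at most $s/2$. The two corresponding unions belong to $\mathcal T_{n+1}$ by the induction hypothesis. So does $T_p$, since $n_p\ge n+1$. Hence the whole union belongs to $\mathcal T_n$.

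Taking $n=0$ gives $\mu(I)=1$. □

The second lemma uses a standard closing-off argument for $\Sigma$-products; compare [13].

**Lemma 3.2.** *Let $C\subset K$ be sequentially closed. Then:*

1. *the saturation of $C$ is sequentially closed;*
2. *each $x\in K\setminus C$ has a closed neighborhood $B$ in $K$ with $B\cap C\cap\Sigma(x)=\emptyset$.*

**Proof.** (1) Let $z(n)\to z$ and $w(n)\in C\cap\Sigma(z(n))$. There is a countable set $J$ outside which $w(n)$ and $z(n)$ agree for all $n$. By Lemma 2.1, a subsequence of $(w(n))$ converges on $J$. Outside $J$ it converges to $z$. Its limit belongs to $C\cap\Sigma(z)$.

(2) Since $K$ is regular, it suffices to show that $x$ is not in the closure of $D=C\cap\Sigma(x)$. Suppose that it is, and let $\pi_J$ be the projection onto $K_J$. Start with any nonempty countable $J_0\subset I$. Given a countable $J_n$, Lemma 2.1 provides a countable $D_n\subset D$ with $\pi_{J_n}(x)\in\overline{\pi_{J_n}(D_n)}$. Let $J_{n+1}$ be the countable set obtained by adding to $J_n$ all coordinates at which some point of $D_n$ differs from $x$.

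Put $J=\bigcup_nJ_n$ and $D'=\bigcup_nD_n$. Each finite subset of $J$ lies in some $J_n$, so $\pi_J(x)\in\overline{\pi_J(D')}$. All points of $D'$ agree with $x$ outside $J$. By Lemma 2.1, some sequence in $D'$ converges to $x$. Hence $x\in C$, a contradiction. □

We can now state the substitute for Tychonoff's theorem.

**Theorem 3.3.** *Suppose that $I$ is not sequential. Let $\mathcal C$ be a family of sequentially closed subsets of $K$ such that every finite intersection of members of $\mathcal C$ meets every class $\Sigma(z)$. Then the members of $\mathcal C$ have a common point.*

**Proof.** We first observe that two nonempty, saturated, sequentially open sets $G,G'\subset K$ always meet. Take $a\in G$ and $b\in G'$. For $S\subset I$, let $\varphi(S)$ be the point equal to $b$ on $S$ and to $a$ elsewhere. The sets $\varphi^{-1}(G)$ and $\varphi^{-1}(G')$ are saturated and sequentially open, and they contain $\emptyset$ and $I$ respectively. They meet by Lemma 3.1. By induction, finitely many nonempty, saturated, sequentially open subsets of $K$ have a common point.

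Suppose that the conclusion fails. For each $x\in K$, choose $C_x\in\mathcal C$ with $x\notin C_x$, and a closed neighborhood $B_x$ of $x$ as in Lemma 3.2(2). The set

$$G_x=\{z\in K: B_x\cap C_x\cap\Sigma(z)=\emptyset\}$$

is saturated and contains $x$. It is sequentially open by Lemma 3.2(1), applied to $B_x\cap C_x$.

Since $K$ is compact, there is a finite $F\subset K$ with $K=\bigcup_{x\in F}B_x$. Choose $z\in\bigcap_{x\in F}G_x$. By hypothesis there is $w\in\Sigma(z)\cap\bigcap_{x\in F}C_x$. This point lies in $B_x$ for some $x\in F$, which contradicts $z\in G_x$. □

## 4. Existence results for nonconvex coupled systems of equilibrium problems

For $i\in I$, $y_i\in A_i$, $z\in K$ and a finite set $J\subset I$, put

$$C(i,y_i)=\{x\in K:\Phi_i(x,y_i)\ge0\},\qquad K(z,J)=\{x\in K: x_i=z_i\text{ for }i\notin J\}.$$

Note that $K(z,J)\subset\Sigma(z)$.

We begin with the weakly compact case. By (2.1), the next result contains [2, Propositions 3.1 and 4.2]. The finite arguments in its proof are known, see [6,10] for case (a) and Nash [19] for case (b). For convex systems under topological continuity assumptions, see [20].

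**Proposition 4.1.** *Suppose that $I$ is not sequential and that each $A_i$ is a nonempty weakly compact subset of a real Banach space. Suppose also that:*

1. *$\Phi_i(x,x_i)=0$ for all $i\in I$ and $x\in A$;*
2. *the set $\{x\in A:\Phi_i(x,y_i)\ge0\}$ is sequentially closed for $\sigma$, for all $i\in I$ and $y_i\in A_i$;*
3. *either (a) the family $(\Phi_i)$ is acyclic, or (b) all the sets $A_i$ are convex and all the functions $\Phi_i(x,\cdot)$ are quasiconvex.*

*Then (SEP) is solvable.*

**Proof.** Take $K_i=A_i$. Fix $z\in K$, a finite set $J\subset I$, and nonempty finite sets $Y_i\subset A_i$ for $i\in J$. By Theorem 3.3, it suffices to find a point of $K(z,J)$ lying in $C(i,y)$ for all $i\in J$ and $y\in Y_i$.

In case (a), consider the finite set of points $x\in K(z,J)$ with $x_i\in Y_i$ for $i\in J$. If none of them is suitable, then from each of them a step with a negative term leads to a point of the same set. Iteration produces a closed path with negative terms, which is excluded.

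In case (b), let $P=\{x\in K(z,J): x_i\in\operatorname{co}Y_i\text{ for }i\in J\}$. This is a finite dimensional polytope, and the sets $P\cap C(i,y)$ are nonempty and closed by (1) and (2). Let $\beta_{i,y}(x)$ be the Euclidean distance from $x\in P$ to $P\cap C(i,y)$. By Brouwer's theorem, the self-map of $P$ with coordinates

$$x\longmapsto\frac{x_i+\sum_{y\in Y_i}\beta_{i,y}(x)\,y}{1+\sum_{y\in Y_i}\beta_{i,y}(x)}\qquad(i\in J)$$

has a fixed point $x$. If some $\beta_{i,y}(x)$ were positive, $x_i$ would be a convex combination of points at which $\Phi_i(x,\cdot)$ is negative. Quasiconvexity would give $\Phi_i(x,x_i)<0$, contrary to (1). □

We come to the main result, in which the sets $A_i$ may be unbounded. It corrects and extends [2, Theorems 3.2 and 4.3].

**Theorem 4.2.** *For each $i\in I$, let $A_i$ be a weakly closed subset of a real reflexive Banach space $E_i$, let $K_i\subset A_i$ be nonempty and weakly compact, and let $\Phi_i:A\times A_i\to\mathbb R$. Suppose that:*

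1. *$\Phi_i(x,x_i)=0$ for all $i\in I$ and $x\in A$;*
2. *the family $(\Phi_i)$ is irreversible;*
3. *for all $i\in I$ and $y_i\in A_i$, the restriction of $\Phi_i(\cdot,y_i)$ to $K^i\times A_i$ is sequentially upper semicontinuous for $\sigma$;*
4. *for all $i\in I$ and $x\in K^i\times A_i$ with $x_i\notin K_i$, there is $y_i\in A_i$ with $\|y_i\|<\|x_i\|$ and $\Phi_i(x,y_i)\le0$.*

*If $I$ is not sequential, then (SEP) has a solution in $K$. The same conclusion holds for an arbitrary $I$ if all the sets $C(i,y_i)$ are closed for $\sigma$.*

**Proof.** The sets $C(i,y_i)$ are sequentially closed by (3). Fix $z\in K$ and a nonempty finite set $J\subset I$. We shall find $x\in K(z,J)$ such that

$$\Phi_j(x,y_j)\ge0\qquad\text{for all }j\in J,\ y_j\in A_j. \tag{4.1}$$

The first assertion then follows from Theorem 3.3, and the second from the compactness of $K$.

For $j\in J$, put

$$X_j=\{x\in K^j\times A_j: x_i=z_i\text{ for }i\notin J\},\qquad X=\bigcup_{j\in J}X_j.$$

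These sets are closed and contain $K(z,J)$. A step $(j,y_j)$ taken from $x$ is *admissible* if $j\in J$ and $x\in X_j$. Its endpoint then lies in $X_j$. A path is admissible if all its steps are.

Call $Z\subset X$ a *trap* if it is sequentially closed and, for all $j\in J$ and $y_j\in A_j$,

$$x\in Z\cap X_j,\quad \Phi_j(x,y_j)\le0\quad\Longrightarrow\quad(x^j,y_j)\in Z.$$

The set $X$ is a trap, and any intersection of traps is a trap.

*Step 1. Every nonempty trap $Z$ meets $K(z,J)$.*

We minimize the norm, as in [1,2]. Choose $j\in J$ and $x\in Z\cap X_j$. The set

$$M=\{v\in A_j:\|v\|\le\|x_j\|,\ (x^j,v)\in Z\}$$

is nonempty, bounded and weakly sequentially closed. By reflexivity it has an element $v$ of least norm. If $v\notin K_j$, condition (4) gives $y_j\in A_j$ with $\|y_j\|<\|v\|$ and $\Phi_j((x^j,v),y_j)\le0$. Then $y_j\in M$, which is impossible. Hence $(x^j,v)\in Z\cap K(z,J)$.

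*Step 2. If $x\in K(z,J)$, $j\in J$ and $\Phi_j(x,y_j)<0$, then some trap contains $(x^j,y_j)$ but not $x$.*

Let $\delta>0$ be given by irreversibility, and put

$$Z=\{w\in X:\text{every admissible path from }w\text{ to }x\text{ has cost at least }\delta\}.$$

Then $(x^j,y_j)\in Z$, while $x\notin Z$ by (1). Placing an admissible step with a nonpositive term in front of a path does not change its cost. So $Z$ is stable under such steps.

It remains to prove that $Z$ is sequentially closed. Let $w(n)\in Z$ converge to $w$. Passing to a subsequence, we may assume that all $w(n)$ lie in the same $X_l$, and then $w\in X_l$. Consider any admissible path from $w$ to $x$. Insert the step $(l,w_l)$ at its beginning and the steps $(i,x_i)$, $i\in J$, at its end. These steps are admissible and do not move the point, so the cost is unchanged by (1). Let $(i_k,v_k)$, $1\le k\le m$, be the steps of the resulting path, and let $p(k)$ be its points.

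Apply the same steps starting from $w(n)$, and call the resulting points $p(n,k)$. Then $p(n,k)\to p(k)$ as $n\to\infty$. The inserted final steps ensure that $p(n,m)=x$.

The new path is admissible. This holds for its first step because $w(n)\in X_l$. For $k\ge1$ and each $i$, the $i$-th coordinates of $p(n,k)$ and $p(k)$ either coincide or both belong to $K_i$. Therefore, for $1\le k<m$, the relation $p(k)\in X_{i_{k+1}}$ implies $p(n,k)\in X_{i_{k+1}}$.

Since $w(n)\in Z$, condition (3) gives

$$\delta\le\limsup_{n\to\infty}\sum_{k=1}^m\Phi_{i_k}(p(n,k-1),v_k)^+\le\sum_{k=1}^m\Phi_{i_k}(p(k-1),v_k)^+ .$$

Thus the original path has cost at least $\delta$, and $w\in Z$.

*Step 3. Conclusion.*

By Step 1 and Lemma 2.1, the intersection of a nonempty trap with $K(z,J)$ is nonempty and compact. Hence every chain of nonempty traps has nonempty intersection. Zorn's lemma gives a minimal nonempty trap $Z_0$. Choose $x\in Z_0\cap K(z,J)$.

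Suppose that $\Phi_j(x,y_j)<0$ for some $j\in J$ and $y_j\in A_j$, and let $Z$ be the trap given by Step 2. Then $Z\cap Z_0$ is a trap which contains $(x^j,y_j)$ but not $x$. This contradicts the minimality of $Z_0$, and (4.1) follows. □

**Remark 4.3.** The statements of [2, Theorems 3.2 and 4.3] become correct if either of their semicontinuity assumptions is imposed on the whole domain. For upper semicontinuity in the first variable, this follows directly from (2.1) and Theorem 4.2.

For lower semicontinuity in the second variable, (T) gives (M) with $h_i$ weakly sequentially lower semicontinuous on $A_i$. Whenever such a minorant exists and (4) holds, the bifunctions $h_i(y_i)-h_i(x_i)$ satisfy (1)–(4). Their sets $C(i,y_i)$ are closed by Lemma 2.1. Thus Theorem 4.2 covers this separated case for every index set.

**Example 4.4.** Let $A_i=\mathbb R$ and $K_i=[-1,1]$. Let $(a_{ij})$ be a nonzero symmetric matrix with zero diagonal, finitely many nonzero entries in each row, and $\sum_j|a_{ij}|\le4$. Put

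$$\Phi_i(x,y_i)=y_i^4-x_i^4+(y_i-x_i)\sum_ja_{ij}x_j .$$

Along a path whose steps have indices in a finite set $J$, the terms are the increments of

$$\sum_{i\in J}x_i^4+\sum_{\{i,j\}\cap J\ne\emptyset}a_{ij}x_ix_j.$$

So the family is cyclically antimonotone. Conditions (1) and (3) are clear, and (4) holds with $y_i=\operatorname{sign}x_i$. There is no minorant (M), because $\Phi_i(x,y_i)$ is unbounded below in $x_j$ when $a_{ij}\neq0$ and $y_i\ne x_i$.

Each of the following two modifications preserves (1)–(4).

- Replace $\Phi_i$ by $\min\{\Phi_i,2\Phi_i\}$. The family is no longer cyclically antimonotone: starting at the origin and moving one coordinate to $1$ and back gives the terms $1$ and $-2$.
- For uncountable $I$, add $\theta(x)(|y_i|-|x_i|)^+$ to $\Phi_i$, where $\theta$ is the indicator function of the countably supported points. For $y_i\ne0$, the resulting function of $x$ is sequentially upper semicontinuous but not upper semicontinuous on $K$.

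## 5. Nonexistence results and optimality of the assumptions

The next result determines exactly the families of spaces for which the first assertion of Theorem 4.2 holds. Case 2 of its proof borrows Klee's idea [21] of producing a map without fixed points by moving along a closed ray.

**Theorem 5.1.** *Let $(E_i)_{i\in I}$ be nonzero real Banach spaces. The following are equivalent:*

- *(a) (SEP) is solvable for all weakly closed sets $A_i\subset E_i$, nonempty weakly compact sets $K_i\subset A_i$, and bifunctions $\Phi_i$ satisfying conditions (1)–(4) of Theorem 4.2;*
- *(b) every $E_i$ is reflexive, and $I$ is not sequential.*

*If $I$ is sequential, there is an unsolvable system in which each $A_i=K_i$ has two points, the bifunctions are bounded and sequentially continuous, and the terms of every closed path have sum zero.*

**Proof.** Theorem 4.2 shows that (b) implies (a).

Suppose that some $E_j$ is not reflexive. By James's theorem [22], there is a functional $\ell\in E_j^*$ of norm one which does not attain its norm. The weakly closed set $A_j=\{v:\ell(v)\ge1\}$ has no element of least norm. Let $K_j\subset A_j$ be a singleton and $\Phi_j(x,y_j)=\|y_j\|-\|x_j\|$. For $i\ne j$, let $A_i=K_i=\{0\}$ and $\Phi_i=0$. Conditions (1)–(4) hold, and there is no solution.

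Suppose now that $I$ is sequential, and let $\mu$ be as in Definition 2.3. In particular, $I$ is infinite. Choose two-point sets $A_i=K_i\subset E_i$ and label their points $0$ and $1$, so that $A=\{0,1\}^I=\mathcal P(I)$. We shall construct functions $g_i:A\to[0,1]$ such that:

- (i) each $g_i$ is sequentially continuous, and its value is unchanged when finitely many coordinates are modified;
- (ii) for every $x\in A$ there is $i\in I$ with $g_i(x)=1-x_i$.

Given such functions, put

$$\Phi_i(x,y_i)=(y_i-x_i)(1-2g_i(x)).$$

By (i), each $g_i$ is constant along any path, so the terms of a closed path have sum zero. Conditions (1)–(3) follow, and (4) is void. By (ii), for every $x$ there is $i$ with $\Phi_i(x,1-x_i)=-1$. Hence there is no solution.

To construct $g=(g_i)_{i\in I}$, consider the pseudometric $\rho(S,T)=\mu(S\triangle T)$. If $S_n\to S$ pointwise, then

$$\rho(S_n,S)\le\mu\Big(\bigcup_{k\ge n}(S_k\triangle S)\Big)\to0 .$$

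Since finite sets are null, every $\rho$-continuous function satisfies (i).

The pseudometric $\rho$ is complete. Indeed, $\mu$ is countably subadditive, by its subadditivity and continuity. If $\sum_n\rho(S_n,S_{n+1})<\infty$ and $S=\limsup_nS_n$, it follows that $\rho(S_n,S)\le\sum_{k\ge n}\rho(S_k,S_{k+1})\to0$.

*Case 1: $(\mathcal P(I),\rho)$ is totally bounded.* The quotient of $(\mathcal P(I),\triangle)$ by the null sets is then a nontrivial compact metrizable abelian group. Continuous characters separate the points of such a group [23], so there is a nontrivial one, $\chi$. Its values are $\pm1$, since each element has order at most two. Choose $S$ with $\chi(S)=-1$. Put $g(x)=S$ if $\chi(x)=1$, and $g(x)=\emptyset$ if $\chi(x)=-1$. Each coordinate $g_i$ is $\rho$-continuous. Moreover $\chi(g(x))=-\chi(x)$, so $g(x)\ne x$. This is (ii).

*Case 2: $(\mathcal P(I),\rho)$ is not totally bounded.* There are $r>0$ and sets $S_0,S_1,\dots$ with $\rho(S_n,S_m)\ge4r$ for $n\ne m$. Define

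$$\tau(S)=\sum_{n\ge0}(n+1)\Big(1-\frac{\rho(S,S_n)}r\Big)^+ .$$

On any open ball of radius $r$, at most one summand is not identically zero. Thus $\tau$ is $\rho$-continuous and nonnegative, and $\tau(S_n)=n+1$.

Since $I$ is infinite, we may relabel the coordinates by $I\times\{1,2\}$ and write $x=(x',x'')$ with $x',x''\in\mathcal P(I)$. Let $\gamma:[0,\infty)\to[0,1]^I\times[0,1]^I$ be affine between consecutive multiples of $1/2$, with

$$\gamma(n)=(S_n,S_n),\qquad \gamma(n+\tfrac12)=(S_n,S_{n+1}).$$

Put $t(x)=\tau(x')+\tau(x'')$ and $g(x)=\gamma(t(x))$. Then (i) holds.

Suppose that (ii) fails at $x$. Then $x$ agrees with $g(x)$ at every coordinate where $g(x)$ equals $0$ or $1$. Let $n=\lfloor t(x)\rfloor$. If $t(x)\le n+\frac12$, the first component of $g(x)$ is $S_n$, so $x'=S_n$. Otherwise its second component is $S_{n+1}$, so $x''=S_{n+1}$. In both cases $t(x)\ge n+1$, a contradiction. □

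**Remark 5.2.** Take $I=[0,1]$ and nonzero reflexive spaces $E_i$. Statement (a) is true under the continuum hypothesis. It is false if Lebesgue measure extends to a countably additive measure on all subsets of $[0,1]$. By Solovay [24], such an extension is consistent with ZFC provided that a measurable cardinal is. Under this proviso, statement (a) for a continuum of problems is independent of ZFC.

We finish with two examples involving one bifunction on a half-line. The first shows that condition (3) of Theorem 4.2 cannot be confined to $K$.

**Example 5.3.** Let $A=[\frac12,\infty)$, $K=\{\frac12\}$ and

$$\Phi(x,y)=\lceil x\rceil-\lceil y\rceil .$$

The bifunction vanishes on the diagonal and satisfies (T) with equality. It is constant near $\frac12$ in each variable separately. Every $x>\frac12$ admits $y\in A$ with $y<x$ and $\lceil y\rceil=\lceil x\rceil$, so the coerciveness condition holds. Thus all the hypotheses of [2, Theorem 3.2] are satisfied. Nevertheless $\Phi(x,x+1)=-1$ for every $x$, and there is no solution.

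Adding trivial problems gives a counterexample to [2, Theorem 4.3]. The gap in those proofs is the inclusion $S(y)\subset S(x)$. It uses $\Phi(x,y)\le0$ at a point $y$ which is only known to be a limit of points satisfying this inequality.

The second example shows that acyclicity, which suffices in Proposition 4.1, does not suffice in Theorem 4.2. It is not even enough that every path undoing a strict improvement have positive cost.

**Example 5.4.** Let $A=[0,\infty)$ and $K=\{0\}$. Consider the closed subset

$$F=\{(x,y)\in A^2:y\ge x\}\ \cup\ \bigcup_{n\ge0}\Big\{\Big(x,\frac{x+n}2\Big):n\le x\le n+1\Big\}$$

of the plane, and the Lipschitz bifunction

$$\Phi(x,y)=\operatorname{dist}((x,y),F)-(y-x-1)^+ .$$

We have $\Phi(x,y)\le0$ exactly when $(x,y)\in F$, and $\Phi(x,y)<0$ exactly when $y>x+1$. Conditions (1) and (3) of Theorem 4.2 hold. So does (4): for $n<x\le n+1$, take $y=(x+n)/2$.

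The quantity $\lceil x\rceil$ does not decrease along a step with a nonpositive term, and it increases along a step with a negative term. Hence every path undoing a strict improvement has positive cost, and in particular $\Phi$ is acyclic. Yet $\Phi(x,x+2)=-1$ for all $x$, so there is no solution.
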